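# A Short Proof of Differentiability and Unbiased Gradient Estimation for Appointment Scheduling with Time-Dependent No-Shows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homem-de-Mello, Kong, and Godoy-Barba (2022) study a single-server appointment system with punctual patients, time-dependent no-shows, and independent service times with continuous distributions and finite means. Their main theorem states that, for each attendance scenario, the cost is Lipschitz in the schedule and that, at each interior schedule, it is almost surely differentiable and can be differentiated under the expectation. We give a short, self-contained proof. The key observation is that absent patients drop out of the waiting-time recursion on the feasible set, so that only one tie per patient must be excluded. The same proof covers boundary schedules, including double bookings, when derivatives are taken relative to the feasible set. For any differentiable show-up function, it follows that their gradient estimator is unbiased and consistent at every interior schedule. This also holds on the boundary if the show-up probability is strictly between 0 and 1 at both ends of the session.

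**Keywords:** appointment scheduling • no-show • decision-dependent uncertainty • perturbation analysis • Lindley recursion

## 1. Introduction

A clinic that sets appointment times must balance the waiting of its patients against the idle time and overtime of its staff. When attendance varies with the hour, the schedule affects both the cost of each attendance scenario and the probability of that scenario. Homem-de-Mello, Kong, and Godoy-Barba (2022), hereafter HKG, optimize such schedules by simulation. Their method rests on a differentiability theorem for the cost (their Theorem 1), from which they derive a formula for the gradient of the objective (Proposition 2) and an unbiased estimator of it (Theorem 3).

The difficulty in that theorem is to show that a given schedule almost surely avoids the kinks of the cost. Without no-shows, each step of the waiting-time recursion brings in a new continuous service time, which prevents a tie at that step. An absent patient brings in none. HKG therefore expand each service start time as a maximum of affine functions and exclude ties between all pairs of them. This requires distinct appointment times.

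Our proof needs no such expansion. Write $z^+=\max(z,0)$. The identity

$$
(z^+-t)^+=(z-t)^+\qquad (t\ge 0) \tag{1}
$$

merges the step of an absent patient with the preceding step. After merging, each waiting time is either identically zero or the positive part of an expression containing a new continuous service time. The one-step argument for a system without no-shows then applies.

The contributions of this note are as follows.

- We prove all three parts of Theorem 1 of HKG under their assumptions, using only (1), independence, and bounded convergence.
- With no additional argument, the proof applies on the closed feasible set, with derivatives taken relative to that set. This matters for projected gradient methods, whose iterates can lie on the boundary.
- We deduce their Proposition 2 and Theorem 3 from the product rule. The show-up function need only be differentiable, rather than continuously differentiable. For the estimator at boundary schedules we need one extra condition, and we show that it cannot simply be omitted.

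## 2. Literature Review

Differentiating the recursion of Lindley (1952) along a sample path, and passing to expectations by dominated convergence, is the classical method of infinitesimal perturbation analysis; see Suri and Zazanis (1988) and Glasserman (1991). Fu (2026) gives a concise recent account for a queue whose interarrival and service times are independent and continuously distributed. We borrow this method, including the form of the gradient recursion (7) below. Those distributional hypotheses fail in the present model, because the interarrival times are deterministic and the work brought by a patient has an atom at zero.

In scheduling, Homem-de-Mello et al. (1999) establish differentiability for a release-time problem with continuous service times. Zhang and Xie (2015) obtain Lipschitz continuity, almost sure differentiability, and unbiased gradients for surgery appointments in several operating rooms. Sozuer (2019) uses sample-path gradients in a model with no-shows. Time-dependent attendance is treated through distributionally robust optimization by Kong et al. (2020), and through mixed-integer programming on a time grid by Khalilpourazari and Hashemi Doulabi (2026).

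The closest work is HKG, to whom the model, the results at interior schedules, and the estimator are due. Theirs is the only earlier proof of these results that we know. The estimator combines a pathwise term with a likelihood-ratio term, a construction studied in general by L'Ecuyer (1990). What we add is the use of (1) to remove the obstacle created by no-shows, together with its consequences on the boundary.

## 3. The Model

### 3.1. Problem Description

One provider sees $n$ patients in a fixed order during a session $[0,T]$, where $T>0$. Patient $i$ either arrives on time and requires service time $U_i$, or does not come. A patient booked at time $t$ comes with probability $p(t)$, where $p:[0,T]\to[0,1]$. Waiting, idle time, and overtime have nonnegative unit costs $c_w$, $c_I$, and $c_o$.

### 3.2. Problem Formulation

A schedule is a point of the simplex

$$
\mathcal X=\{\mathbf x=(x_0,\dots,x_{n-1})\in\mathbb R^n:\ \mathbf x\ge0,\ x_0+\dots+x_{n-1}\le T\}.
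$$

Patient $i$ is booked at $r_i=x_0+\dots+x_{i-1}$. We write $x_n=T-r_n\ge0$, which is an affine function of $\mathbf x$. Thus $\nabla x_i$ is a coordinate vector for $i<n$, and $\nabla x_n=-(1,\dots,1)$.

An attendance scenario is a vector $\omega\in\{0,1\}^n$, with $\omega_i=1$ when patient $i$ comes. The waiting times $W_1,\dots,W_n$ and the overtime $W_{n+1}$ are given by

$$
W_1=0,\qquad W_{i+1}=(W_i+\omega_iU_i-x_i)^+,\quad i=1,\dots,n. \tag{2}
$$

The idle times are $S_i=(x_i-\omega_iU_i-W_i)^+$, and the total cost is

$$
TC(\mathbf x,\omega,\mathbf U)=c_oW_{n+1}+c_Ix_0+\sum_{i=1}^n\,(c_w\omega_iW_i+c_IS_i). \tag{3}
$$

Since $S_i=W_{i+1}-W_i+x_i-\omega_iU_i$, the idle times telescope. This familiar work-conservation identity gives

$$
TC(\mathbf x,\omega,\mathbf U)=c_I\Big(T-\sum_{i=1}^n\omega_iU_i\Big)+\sum_{i=1}^{n+1}\gamma_iW_i, \tag{4}
$$

where $\gamma_i=c_w\omega_i$ for $i\le n$ and $\gamma_{n+1}=c_o+c_I$.

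Let $\mathbf A(\mathbf x)$ denote the random attendance vector. Throughout, we work under the hypotheses of HKG, collected here.

**Assumption 1.** *The service times $U_1,\dots,U_n$ are independent and nonnegative, with finite means and continuous (that is, atomless) distributions. The components of $\mathbf A(\mathbf x)$ are independent of one another and of $\mathbf U$.*

Scenario $\omega$ therefore has probability

$$
P(\mathbf x,\omega)=\prod_{j=1}^nP_j(\mathbf x,\omega_j),\qquad P_j(\mathbf x,1)=p(r_j),\quad P_j(\mathbf x,0)=1-p(r_j). \tag{5}
$$

The objective is

$$
f(\mathbf x)=\mathbb E[\varphi(\mathbf U,\mathbf x)],\qquad \varphi(\mathbf U,\mathbf x)=\sum_{\omega\in\{0,1\}^n}P(\mathbf x,\omega)\,TC(\mathbf x,\omega,\mathbf U). \tag{6}
$$

The costs are integrable because $0\le W_i\le U_1+\dots+U_n$.

All neighborhoods and derivatives are relative to $\mathcal X$. That is, $\nabla h(\mathbf x)=\mathbf g$ means that $h(\mathbf y)=h(\mathbf x)+\langle\mathbf g,\mathbf y-\mathbf x\rangle+o(\|\mathbf y-\mathbf x\|)$ as $\mathbf y\to\mathbf x$ in $\mathcal X$, with $\|\cdot\|$ the Euclidean norm. The vector $\mathbf g$ is unique because $\mathcal X$ is convex with nonempty interior. At interior points this is the ordinary gradient. Likewise, derivatives of $p$ at $0$ and $T$ are one-sided.

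## 4. Gradient Estimation

We begin with a fixed attendance scenario. Taking $\mathbf x$ in the interior of $\mathcal X$ in the following statement gives Theorem 1 of HKG.

**Theorem 1.** *Under Assumption 1, fix $\omega\in\{0,1\}^n$ and $\mathbf x\in\mathcal X$, and abbreviate $TC(\cdot)=TC(\cdot,\omega,\mathbf U)$.*

(i) *With probability 1, $TC$ is affine on a neighborhood of $\mathbf x$, and hence differentiable at $\mathbf x$. Its gradient is $\nabla TC(\mathbf x)=\sum_{i=1}^{n+1}\gamma_i\nabla W_i$, where*

$$
\nabla W_1=0,\qquad \nabla W_{i+1}=\mathbb I_{\{W_{i+1}(\mathbf x)>0\}}\,(\nabla W_i-\nabla x_i),\quad i=1,\dots,n. \tag{7}
$$

(ii) *There is a constant $M>0$, depending only on $n$ and the unit costs, such that $|TC(\mathbf x)-TC(\mathbf y)|\le M\|\mathbf x-\mathbf y\|$ for all $\mathbf y\in\mathcal X$ and every realization of $\mathbf U$.*

(iii) *The function $\mathbb E[TC(\cdot)]$ is differentiable at $\mathbf x$, with gradient $\mathbb E[\nabla TC(\mathbf x)]$.*

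**Proof.** (i) Fix $i\in\{1,\dots,n\}$. We claim that, with probability 1, $W_{i+1}$ is either positive throughout a neighborhood of $\mathbf x$ or zero throughout one.

If none of the patients $1,\dots,i$ comes, then $W_{i+1}=0$ on all of $\mathcal X$. Otherwise, let $k$ be the last of them who comes. Applying (1) to the steps $k+1,\dots,i$ of (2) gives

$$
W_{i+1}(\mathbf y)=\big(U_k+W_k(\mathbf y)-y_k-\dots-y_i\big)^+,\qquad \mathbf y\in\mathcal X. \tag{8}
$$

The variable $U_k$ is atomless. It is also independent of $W_k(\mathbf x)$, which depends only on $U_1,\dots,U_{k-1}$. Hence the expression in parentheses is almost surely nonzero at $\mathbf y=\mathbf x$. Being continuous in $\mathbf y$, it keeps its sign near $\mathbf x$. This proves the claim.

Consequently, with probability 1, for all $\mathbf y$ near $\mathbf x$ the recursion (2) reads

$$
W_{i+1}(\mathbf y)=\mathbb I_{\{W_{i+1}(\mathbf x)>0\}}\,\big(W_i(\mathbf y)+\omega_iU_i-y_i\big),\qquad i=1,\dots,n.
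$$

The indicators do not depend on $\mathbf y$. So every $W_i$ is affine near $\mathbf x$ with gradient (7), and (4) gives (i).

(ii) The map $z\mapsto z^+$ is 1-Lipschitz, so (2) yields

$$
|W_i(\mathbf x)-W_i(\mathbf y)|\le\sum_{j=1}^{i-1}|x_j-y_j|\le 2\sqrt n\,\|\mathbf x-\mathbf y\|,\qquad i=1,\dots,n+1,
$$

where the factor 2 accounts for $x_n$. By (4), any positive $M\ge2\sqrt n\,(nc_w+c_o+c_I)$ works.

(iii) For $\mathbf y\in\mathcal X\setminus\{\mathbf x\}$, put

$$
R(\mathbf y)=\frac{TC(\mathbf y)-TC(\mathbf x)-\langle\nabla TC(\mathbf x),\mathbf y-\mathbf x\rangle}{\|\mathbf y-\mathbf x\|}.
$$

This quotient is bounded by a constant, by (ii) and because (7) produces only finitely many possible gradients. By (i), it almost surely vanishes for all $\mathbf y$ near $\mathbf x$. Bounded convergence gives $\mathbb E[R(\mathbf y)]\to0$ along every sequence $\mathbf y\to\mathbf x$, which is (iii). □

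**Remark 1.** The proof in HKG changes variables to appointment and start times and proves a maximum formula for the start times by induction. It then takes a union bound over all pairs of terms in each maximum and examines the distributions of sums of service times. Equation (8) replaces all of these steps. Their conversion of derivatives back to the original variables is then unnecessary. Finally, the bounded convergence step in (iii) takes the place of their appeal to Shapiro et al. (2009, theorem 7.49).

**Remark 2.** HKG observe in their Remark 1 that differentiability can fail when two appointments coincide. That observation concerns two-sided derivatives and is compatible with Theorem 1. For example, if $n\ge2$ and patient 1 is absent, then $W_2=(-x_1)^+$. As a function on $\mathbb R^n$, this has a kink at $x_1=0$. On $\mathcal X$, it is identically zero.

We now average over attendance. Only a finite sum is involved, so no further interchange of limits is needed.

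**Proposition 2.** *Suppose that Assumption 1 holds and $p$ is differentiable on $[0,T]$. Then $f$ is differentiable at every $\mathbf x\in\mathcal X$, and*

$$
\nabla f(\mathbf x)=\sum_{\omega}\mathbb E\big[P(\mathbf x,\omega)\nabla TC(\mathbf x,\omega,\mathbf U)+TC(\mathbf x,\omega,\mathbf U)\nabla P(\mathbf x,\omega)\big]=\mathbb E[\nabla\varphi(\mathbf U,\mathbf x)]. \tag{9}
$$

**Proof.** Apply the product rule and Theorem 1(iii) to $f(\mathbf x)=\sum_\omega P(\mathbf x,\omega)\,\mathbb E[TC(\mathbf x,\omega,\mathbf U)]$. This gives differentiability and the first equality. The second follows by applying the product rule and Theorem 1(i) to $\varphi$. □

To estimate (9) without listing the $2^n$ scenarios, HKG use the vector

$$
\psi(\mathbf x,\omega,\mathbf U)=\nabla TC(\mathbf x,\omega,\mathbf U)+TC(\mathbf x,\omega,\mathbf U)\sum_{j=1}^n\frac{\nabla P_j(\mathbf x,\omega_j)}{P_j(\mathbf x,\omega_j)}, \tag{10}
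$$

which is defined almost surely whenever $P(\mathbf x,\omega)>0$. Scenarios of probability zero are never sampled, so we must check that they contribute nothing to (9). This is ensured by the condition

$$
p'(r_j)=0\quad\text{for every } j\in\{1,\dots,n\}\text{ with } p(r_j)\in\{0,1\}. \tag{11}
$$

**Theorem 3.** *Suppose that Assumption 1 holds and $p$ is differentiable on $[0,T]$. Condition (11) holds at every interior point of $\mathcal X$. It holds on all of $\mathcal X$ if $p(0),p(T)\in(0,1)$.*

*Let $\mathbf x\in\mathcal X$ satisfy (11), and let $(\mathbf A^s,\mathbf U^s)$, $s\ge1$, be independent copies of $(\mathbf A(\mathbf x),\mathbf U)$. Then*

$$
\mathbf G_N(\mathbf x)=\frac1N\sum_{s=1}^N\psi(\mathbf x,\mathbf A^s,\mathbf U^s)
$$

*has mean $\nabla f(\mathbf x)$ and converges to $\nabla f(\mathbf x)$ with probability 1 as $N\to\infty$. If the service times also have finite variances, then $\sqrt N\,(\mathbf G_N(\mathbf x)-\nabla f(\mathbf x))$ converges in distribution to a centered normal vector with the covariance matrix of $\psi(\mathbf x,\mathbf A(\mathbf x),\mathbf U)$.*

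**Proof.** If $0<t<T$ and $p(t)\in\{0,1\}$, then $t$ is an interior extremum of $p$, so $p'(t)=0$. This proves both assertions about (11), since $0<r_j<T$ for all $j$ at an interior schedule.

Now assume (11). If $P(\mathbf x,\omega)=0$, then some factor in (5) vanishes, and by (11) so does the gradient of that factor. Hence $\nabla P(\mathbf x,\omega)=0$, and the term for $\omega$ in (9) is zero. If $P(\mathbf x,\omega)>0$, that term equals $P(\mathbf x,\omega)\,\mathbb E[\psi(\mathbf x,\omega,\mathbf U)]$. Summing over $\omega$ gives

$$
\nabla f(\mathbf x)=\mathbb E[\psi(\mathbf x,\mathbf A(\mathbf x),\mathbf U)].
$$

For fixed $\mathbf x$, the norm of $\psi$ is at most a constant times $1+U_1+\dots+U_n$. The remaining assertions follow from the strong law of large numbers and the central limit theorem. □

**Remark 3.** Condition (11) cannot be omitted on the boundary. Take $n=1$, $c_I=1$, $c_o=0$, $p(t)=t/T$, and $U_1$ uniform on $(0,T)$. Then

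$$
f(x_0)=T-\frac{x_0}{T}\,\mathbb E[\min(U_1,T-x_0)],
$$

so $f'(0)=-1/2$. At $x_0=0$ the patient never comes, and (10) gives $\psi=-1$ on every sample.

## 5. Conclusions

With independent, continuously distributed service times, no-shows add very little to the differentiability analysis of this appointment model. On the feasible set, each waiting time that is not identically zero can be written in terms of the last patient who came, and that patient's service time rules out the only relevant tie. The waiting-time recursion is therefore almost surely affine near any given schedule. Bounded convergence and the product rule then give the differentiability and estimation results of HKG. In the relative sense, the differentiability results hold on the whole simplex, and the estimator remains unbiased wherever (11) holds.

## References

Fu MC (2026) Augmenting automatic differentiation for a single-server queue via the Leibniz integral rule. Preprint, arXiv:2604.02900.

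Glasserman P (1991) *Gradient Estimation via Perturbation Analysis* (Kluwer Academic Publishers, Norwell, MA).

Homem-de-Mello T, Kong Q, Godoy-Barba R (2022) A simulation optimization approach for the appointment scheduling problem with decision-dependent uncertainties. *INFORMS J. Comput.* 34(5):2845–2865.

Homem-de-Mello T, Shapiro A, Spearman ML (1999) Finding optimal material release times using simulation-based optimization. *Management Sci.* 45(1):86–102.

Khalilpourazari S, Hashemi Doulabi H (2026) Stochastic appointment scheduling with patient-and-time-dependent probability distributions. Preprint, arXiv:2609.27016.

Kong Q, Li S, Liu N, Teo C-P, Yan Z (2020) Appointment scheduling under time-dependent patient no-show behavior. *Management Sci.* 66(8):3480–3500.

L'Ecuyer P (1990) A unified view of the IPA, SF, and LR gradient estimation techniques. *Management Sci.* 36(11):1364–1383.

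Lindley DV (1952) The theory of queues with a single server. *Math. Proc. Cambridge Philos. Soc.* 48:277–289.

Shapiro A, Dentcheva D, Ruszczyński A (2009) *Lectures on Stochastic Programming: Modeling and Theory* (SIAM, Philadelphia).

Sozuer S (2019) Simulation-based optimization of dynamic scheduling of outpatient appointments with patient no-shows and provider lateness. *Proc. 2019 Winter Simulation Conf.*

Suri R, Zazanis MA (1988) Perturbation analysis gives strongly consistent sensitivity estimates for the M/G/1 queue. *Management Sci.* 34(1):39–64.

Zhang Z, Xie X (2015) Simulation-based optimization for surgery appointment scheduling of multiple operating rooms. *IIE Trans.* 47(9):998–1012.
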